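# Efficient Information Disclosure under Competition with Limited Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers in a sharing system decide how much to disclose, post a price, and serve arriving buyers until they sell out. We bound the inefficiency of every mixed equilibrium of this game. There are $K$ unit-demand buyers with i.i.d. types and bounded valuations, and any number of sellers with capacities at most $\omega$. Welfare is measured by the valuations that buyers perceive. Suppose that prices are continuous or sufficiently fine and are chosen together with disclosure. If valuations are Lipschitz in a one-dimensional type, every equilibrium is within $\tilde O(\sqrt{\omega K})$ of a planner who foresees all buyers. This is tight up to logarithms. In the linear model of Ding, Fang, and Huang, it follows that disclosure approximately obeys an all-or-nothing index rule, even when partial disclosure is allowed. Under this rule, tighter capacities never raise the share of informed purchases. For arbitrary disclosure technologies and bounded capacities, the loss per buyer vanishes whenever the number of distinguishable buyer types is $o(K)$, and this growth condition cannot be weakened. Finally, we let disclosure precede pricing in the linear model with a free undisclosed alternative. Efficiency survives if buyers' estimates have a density bounded below and reach the best quality, and total capacity is $O(K)$. It can fail if the estimates do not reach that quality.

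## I. Introduction

### A. Background and Motivations

A host has a few rooms to let, and a worker has a few hours to sell. Such a seller never needs to win the whole market. His incentive to reveal information may therefore differ greatly from that of the firms in oligopoly theory, where price competition can suppress disclosure [2]–[4].

Ding, Fang, and Huang [1] brought capacities into this debate. Their sellers pay a privacy cost to disclose, and their buyers arrive one at a time and fill in missing information with biased estimates. They conclude that capacity limits soften competition and increase the number of disclosing sellers. With many sellers, their analysis covers pure equilibria with all-or-nothing disclosure, and they leave finer disclosure open.

A platform also needs to know whether the right sellers disclose, and whether they disclose the right amount. Computing equilibria is an unpromising way to find out. Price competition under capacity limits generally requires mixed strategies, even for identical goods [5]. With differentiated goods, each stockout diverts buyers to other listings and can cause further stockouts. A seller may then keep a high price in the hope that his rivals sell out.

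### B. Model and Problem Formulation

We keep the posted prices and sequential arrivals of [1], and allow arbitrary disclosure policies, privacy costs, and type distributions. We ask three questions.

- *When does competition among capacity-limited sellers produce efficient disclosure and trade?*
- *Which sellers disclose, and what do capacity limits change?*
- *Does it matter whether sellers see each other's disclosure before they set prices?*

### C. Contributions

Throughout, buyers are i.i.d., valuations are at most one, and welfare uses perceived valuations. A price tick $\delta$ adds $\delta$ to the loss per buyer in Theorems 1 and 3.

- **A welfare theorem with a nearly sharp rate.** For valuations that are Lipschitz in a type in $[0,1]$, every equilibrium loses $O(\sqrt{\omega K}\ln^{3/2}(eK/\omega))$ (Theorem 1). The bound does not depend on the number of sellers or on the type distribution. Some equilibria lose $\sqrt{\omega K}/20$ (Proposition 1).
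- **An index rule for continuous disclosure.** Consider the linear model of [1] with supply at least equal to demand. Up to the same total error, sellers whose quality less privacy cost per unit of capacity exceeds an explicit threshold disclose fully, and sellers below it sell no disclosed units (Theorem 2). The resulting share of informed purchases is nondecreasing in every capacity (Corollary 1).
- **The exact growth condition on buyer diversity.** With bounded capacities and arbitrary valuations, all equilibria are asymptotically efficient if $o(K)$ classes describe the buyers to any fixed accuracy (Theorem 3). Linearly many classes can cause a constant loss per buyer (Proposition 2).
- **The role of timing.** For the linear model with a free undisclosed alternative, we extend efficiency to all subgame-perfect equilibria when disclosure precedes pricing. This needs conditions on buyers' estimates and on total capacity (Theorem 4). Without the condition that estimates reach the best quality, the loss can be $K/4$ (Proposition 3).

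### D. Related Work

*1) Information Disclosure under Competition:* Board [2], Cheong and Kim [3], and Levin, Peck, and Ye [4] show how rivalry can reduce disclosure when supply is unlimited. Their buyers draw inferences from silence. We follow [1], the closest work, where a listing's perceived value is a given function of what it reveals.

*2) Efficiency of Large Markets:* Allen and Hellwig [5] and Vives [6] prove competitive limits of Bertrand–Edgeworth equilibria for a homogeneous good. Benassy [7] studies the existence of pure equilibria with differentiated goods. Hart [8] obtains efficient product choice in a large economy of quantity-setting firms. Large aggregate demand shocks can prevent efficiency under posted prices [9], which is one reason for assuming i.i.d. buyers.

More recently, Feldman et al. [10] prove efficiency rates for strategic bidders in large auctions with a fixed number of kinds of goods. Besbes, Kanoria, and Kumar [11] study approximate pure price equilibria with sequential buyers and unit capacities, under given information regimes. We know of no earlier finite-market efficiency bound that covers all mixed equilibria when capacity-limited sellers choose both presentations and prices for sequential buyers.

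**Table I. Comparison of settings**

| Ref. | Strategic choices | Goods | Conclusion |
|---|---|---|---|
| [1] | disclosure, prices | differentiated | pure equilibria; binary disclosure for many sellers |
| [5], [6] | prices | homogeneous | competitive limit |
| [8] | products, quantities | differentiated | efficient limit |
| [10] | bids | fixed number of kinds | efficiency rate |
| [11] | prices | differentiated | approximate pure equilibria |
| This paper | disclosure, prices | differentiated | efficiency rate for all mixed equilibria |

*3) Techniques:* Our benchmark is the dual of the assignment problem [12]. Bounding profits and buyer surplus separately is standard in posted-price analysis [13]. Lemma 1 is a sample-path argument of the kind used for stockout substitution [14]. Concentration results for serial dictatorship cover objects with many copies [15], [16], whereas our Lemma 3 permits every object to be unique. Its proof uses the Lovász–Simonovits curve [17] to bound the total movement under repeated averaging, in the spirit of Chazelle's $s$-energy [18].

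Section II sets up the game. Sections III and IV treat one-dimensional and general types, and Section V changes the timing. Section VI concludes, and the appendices contain the proofs.

## II. System Model

### A. Strategies of Sellers and Buyers

*1) Sellers:* Seller $i\in\{1,\dots,N\}$ has an integer capacity $\omega_i$, where $1\le\omega_i\le\omega\le K$. Write $\kappa=\omega/K$. His *listing* consists of a disclosure policy $a\in A_i$ and a price $p$. The policy costs $c_i(a)\ge0$, paid once, and some policy costs zero. Prices range over $[0,1]$, in which case we put $\delta=0$, or over the multiples of a tick $\delta>0$ in $[0,1]$.

*2) Buyers:* Buyers $t=1,\dots,K$ arrive in order. Their types $\theta_t$ are drawn independently from a distribution $\mu$ on a compact metric space $(\Theta,\rho)$. Each buys one unit of her best listing in stock, or leaves with payoff zero. A buyer who is indifferent about buying buys. Ties among sellers are broken by i.i.d. uniform lottery numbers, drawn once and treated as part of the listings.

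### B. Buyers' Payoff

Type $\theta$ obtains $v_i(a,\theta)-p$ from seller $i$. We assume that $v_i\le1$, that $v_i(a,\cdot)$ is 1-Lipschitz, and that all primitives are Borel measurable.

Let $U_t(\theta)\ge0$ be the best payoff available to type $\theta$ when buyer $t$ arrives. It is 1-Lipschitz in $\theta$ and nonincreasing in $t$. Buyer surplus is $BS=\mathbb E\sum_tU_t(\theta_t)$.

The main example is the *linear model*. Here $\Theta\subseteq[0,1]$ is an interval, and $\theta$ is the buyer's estimate of undisclosed quality. Seller $i$ has quality $Q_i\in[0,1]$. He chooses a level $\alpha$ from a set with $\{0,1\}\subseteq A_i\subseteq[0,1]$, at cost $c_i\alpha$. There are two versions.

- In the *closed* version, $v_i(\alpha,\theta)=\alpha Q_i+(1-\alpha)\theta$ and $\sum_i\omega_i\ge K$. This is the payoff of [1], with any distribution of estimates.
- In the *open* version, an undisclosed unit is always available elsewhere at price zero. Values net of this alternative are $v_i(\alpha,\theta)=\alpha(Q_i-\theta)$.

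### C. Sellers' Profits

If seller $i$ sells $n_i$ units, his expected profit is $W_i=\mathbb E[p_in_i-c_i(a_i)]$. Welfare is $SW=BS+\sum_iW_i$. It uses the payoffs on which buyers act, and not the quality they later experience.

### D. The Two-Stage Game

In Stage I, sellers choose their listings simultaneously. In Stage II, the buyers arrive. An *equilibrium* is a Nash equilibrium of Stage I in independent mixed strategies.

Equilibria exist when the sets $A_i$ are finite and $\delta>0$ [19]. Our bounds hold for all such grids and for every equilibrium of the continuous game. We do not claim existence in the continuous game.

### E. The Competitive Benchmark

Let $SW^*$ be the expected welfare of a planner who sees all types and then chooses the policies and the assignment. For bounded measurable $u:\Theta\to[0,\infty)$, define

$$
\pi_i(u)=\sup_{a\in A_i}\Big\{\omega_i\sup_\theta\big(v_i(a,\theta)-u(\theta)\big)^+-c_i(a)\Big\},\qquad D(u)=K\int u\,d\mu+\sum_i\pi_i(u).
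$$

Thus $\pi_i(u)$ is the profit of a price taker who can attract any type $\theta$ by offering her $u(\theta)$. Every trade satisfies $v\le u(\theta)+(v-u(\theta))^+$. Summing over trades gives $SW^*\le D(u)$.

**Definition 1.** An outcome is *$\eta$-competitive* if some such $u$ satisfies

$$
W_i\ge\pi_i(u)\ \text{ for all } i,\qquad BS\ge K\int u\,d\mu-\eta K .
$$

An $\eta$-competitive outcome therefore has

$$
SW\ge D(u)-\eta K\ge SW^*-\eta K. \tag{1}
$$

## III. Basic Setting: One-Dimensional Buyer Types

We work backward from Stage II. The two lemmas in this section hold for every type space.

### A. Buyers' Decisions in Stage II

We measure unserved demand by adding a fictitious listing that never sells out, called a *probe*.

**Lemma 1.** *Fix the buyers' order and their strict rankings of the listings and of leaving.*

*(a) For two markets that differ only in their stock vectors $z,z'$, the excess $\sum_j(z_j-z'_j)^+$ never increases.*

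*If a probe is present and sells $S$ units, then the following also hold.*

*(b) Changing one buyer's ranking changes $S$ by at most one.*

*(c) Deleting another listing that sold $n$ units raises $S$ by an amount in $[0,n]$.*

*(d) Moving the probe up in buyers' rankings does not lower $S$.*

Appendix I proves Lemma 1. A disturbance may pass through many buyers, but the number of displaced units does not grow.

### B. Sellers' Competition in Stage I

Fix an equilibrium. The $(\theta,x)$-probe offers each type $\theta'$ the payoff $x-\rho(\theta,\theta')$ and loses all ties. Let $S(\theta,x)$ be its sales when it alone is added to the equilibrium listings. For $\beta\in(0,1]$, put

$$
u_\beta(\theta)=\inf\Big(\{x\in[0,1]:\ \Pr(S(\theta,x)\ge\omega)\ge1-\beta\}\cup\{1\}\Big). \tag{2}
$$

For a set $C$ of types, let

$$
R_C(y)=\#\{t:\ \theta_t\in C,\ U_t(\theta_t)<y\}
$$

count its buyers who obtain less than $y$ in the actual market.

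**Lemma 2.** *(a) The equilibrium is $(\beta+\delta+\Delta/K)$-competitive, where*

$$
\Delta=\mathbb E\sum_t\big(u_\beta(\theta_t)-U_t(\theta_t)\big)^+ .
$$

*(b) If $C$ has diameter at most $\varepsilon$ and $\theta\in C$, then $R_C(y)\le S(\theta,y+2\varepsilon)$ on every sample path.*

The proof is in Appendix II. A seller who offers some type more than $u_\beta$ will probably sell out. Conversely, if many similar buyers receive much less than $u_\beta$, a less generous offer would have sold out too. A concentration inequality turns these observations into a welfare bound.

**Theorem 1.** *If $\Theta\subseteq[0,1]$ with the usual metric, every equilibrium is $\eta_1$-competitive, where*

$$
\eta_1=\delta+10\sqrt\kappa\,\ln^{3/2}(e/\kappa).
$$

*In particular, $SW\ge SW^*-\eta_1K$.*

**Proposition 1.** *Let $\omega$ divide $K$, and let $\delta>0$. Some closed linear market with binary disclosure and uniform estimates has an equilibrium with $SW^*-SW\ge\sqrt{\omega K}/20$.*

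Appendix III proves both results. The loss in Proposition 1 comes from miscoordination, since sellers who randomize independently disclose too often or too rarely. Up to logarithms, the worst-case loss from market power, stockouts, and strategic concealment together is no larger.

### C. Who Discloses Information?

In the linear model, let $F$ be the distribution function of $\theta$. Define the *index* of seller $i$ and the *threshold* by

$$
I_i=Q_i-\frac{c_i}{\omega_i},\qquad \theta^*=\min\Big\{x\in\mathbb R:\ KF(x)\ge\sum_i\omega_i\mathbf 1\{I_i>x\}\Big\}. \tag{3}
$$

Let $\hat\alpha_t$ be the disclosure level of the listing bought by buyer $t$, with $\hat\alpha_t=0$ if she leaves.

**Theorem 2.** *In either version of the linear model, every $\eta$-competitive outcome satisfies*

$$
\mathbb E\Big[\sum_i|I_i-\theta^*|\,\big|\alpha_in_i-\omega_i\mathbf 1\{I_i>\theta^*\}\big|+\sum_ic_i\alpha_i\Big(1-\frac{n_i}{\omega_i}\Big)+\sum_t|\theta_t-\theta^*|\,\big|\hat\alpha_t-\mathbf 1\{\theta_t<\theta^*\}\big|\Big]\le\eta K. \tag{4}
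$$

*In particular, (4) holds at every equilibrium with $\eta=\eta_1$.*

**Corollary 1.** *If, in addition, $F$ has a density at most $\bar f$, then*

$$
\Big|\frac1K\,\mathbb E\sum_t\hat\alpha_t-F(\theta^*)\Big|\le\sqrt{8\bar f\eta}.
$$

*The share $F(\theta^*)$ is nondecreasing in each capacity $\omega_i$.*

See Appendix IV for the proofs. All three sums in (4) are nonnegative. Up to the weighted error shown there, they give the following description.

- Sellers above the threshold disclose fully and sell out. Sellers below it sell no disclosed units.
- No privacy cost is spent on unsold capacity.
- Pessimistic buyers purchase fully disclosed units, and optimistic buyers do not.

This is a large-market answer to the continuous-disclosure question of [1]. The *number* of disclosing sellers, however, need not fall as capacities grow.

**Example.** Take $K$ sellers with $Q_i=c_i=1$, and let $\theta$ be uniform on $[1/8,1/4]$. With unit capacities, $\theta^*=0$ and (4) gives $\mathbb E\sum_i\alpha_i\le8\eta K$. With capacity two, $\theta^*=1/2$ and (4) gives $\mathbb E\sum_i\alpha_i\ge(1-4\eta)K/2$.

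In a large market with fine prices, tightening the limit thus removes almost all disclosure. This contrasts with [1, Corollary 1]. The disclosure condition used there does not depend on capacity, whereas here a larger seller spreads one privacy cost over more sales.

## IV. General Setting: Arbitrary Buyer Types

Buyers may care about many attributes, and sellers may choose which ones to reveal. Let $M(\varepsilon)$ be the least number of measurable sets of diameter at most $\varepsilon$ that partition $\Theta$.

### A. Propagation of Stockouts

The proof of Theorem 1 allows fluctuations of order $\sqrt K$ in each class of buyers, so it cannot handle more than about $\sqrt K$ classes. To go further, we show that stockout chains cannot carry such fluctuations to all classes at once.

**Lemma 3.** *Let sellers use any independent strategies. Consider finitely many disjoint sets $C$ of types, each of probability at most $m/K$, where $m\ge1$. For every $y$,*

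$$
\sum_C\operatorname{Var}R_C(y)\le64\,\omega\,m^{2/3}K .
$$

Appendix V contains the proof, which does not use the metric. For $K/m$ classes of expected size $m$, the average standard deviation is $O(\sqrt\omega\,m^{5/6})$. With bounded capacities this is $o(m)$ as $m$ grows, however large the market is.

### B. Efficiency and Buyer Diversity

**Theorem 3.** *For every $\varepsilon>0$, every equilibrium is $\eta_2$-competitive, where*

$$
\eta_2=\delta+2\varepsilon+15\left(\frac{\omega^3M(\varepsilon)}{K}\right)^{1/9}.
$$

*Consequently, take any sequence of markets with bounded capacities, $\delta\to0$, and $M(\varepsilon)=o(K)$ for each fixed $\varepsilon$. Then $(SW^*-SW)/K\to0$, uniformly over equilibria.*

**Proposition 2.** *For every positive integer $\ell\le2K/\omega$, there is a market with $2\ell+1$ types and $\delta=0$ whose unique equilibrium has $SW^*-SW\ge\ell\omega/32$.*

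Both are proved in Appendix VI. By Proposition 2, the condition $o(K)$ cannot be relaxed to any positive multiple of $K$. It suffices that a typical buyer has many near-duplicates in the market, even if their number grows arbitrarily slowly. No two sellers need be alike.

For bounded capacities and $M(\varepsilon)=O(\varepsilon^{-d})$, the loss per buyer is $\delta+O(K^{-1/(d+9)})$.

**Remark.** The concentration arguments need only that the listings are independent, and the deviation in Lemma 2 uses only the deviator's own data. Suppose that sellers' capacities, policy sets, costs, and value functions are independent private information, with buyers still valuing listings by $v_i$. Theorems 1 and 3 then hold for Bayes–Nash equilibria, with $\pi_i(u)$ replaced by its expectation.

## V. Disclosure Before Pricing

The analysis in [1] splits Stage I in two. Sellers choose disclosure levels, observe them, and then set prices. A deviation can now change all rivals' prices, so Theorem 1 does not apply directly. We consider subgame-perfect equilibria with independent randomization at each step.

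**Theorem 4.** *Consider the open linear model with $\Theta=[\theta_-,\theta_+]$. Suppose that $\mu$ has a density at least $f>0$ on $\Theta$, that $Q_i\le\theta_+$ for every $i$, and that $\sum_i\omega_i\le\nu K$. Every subgame-perfect equilibrium is $\eta_3$-competitive, where*

$$
\eta_3=\eta_1+2\sqrt{2\eta_1/f}+\frac{2\kappa+\sqrt{2\nu\kappa}}{f}.
$$

*Hence (1) and (4) hold with $\eta=\eta_3$.*

**Proposition 3.** *For every $K$ and $0<\delta\le1/4$, some unit-capacity market with $f=8$ and $\nu=2$ satisfies all these assumptions except $Q_i\le\theta_+$, and has a subgame-perfect equilibrium with $SW^*-SW\ge K/4$.*

Appendix VII gives the proofs. When estimates are dispersed and reach the best quality, marginal buyers pin down prices, and one seller can barely move them. In Proposition 3, one extra disclosing seller instead triggers a price war. This threat protects sellers with high privacy costs from cheaper rivals.

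The same market is nearly efficient under simultaneous choices when $K$ is large and $\delta$ is small, by Theorem 1. The two timings are therefore not equivalent.

## VI. Conclusion

With i.i.d. buyers, fine prices, and simultaneous choices, competition among sellers of bounded capacity nearly maximizes perceived welfare as long as buyer diversity grows sublinearly. In the linear model, disclosure approximately follows the index $Q_i-c_i/\omega_i$, and tighter capacities cannot raise the limiting share of informed purchases. We have not determined whether the logarithm in Theorem 1 is needed, or whether $\omega^3$ in Theorem 3 can be replaced by $\omega$. Buyers who infer quality from prices or silence are outside our model.

## Appendix I: Proof of Lemma 1

(a) Treat leaving as an option that is always available. The excess is unchanged if the buyer makes the same choice in both markets. Otherwise, let her choose $j$ under $z$ and $j'\ne j$ under $z'$.

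Only the term of $j'$ can increase, by one, and only if $z_{j'}\ge z'_{j'}\ge1$. In that case $j'$ was available under $z$, so she prefers $j$. Hence $j$ is a listing with $z'_j=0$, and its term falls by one.

For the remaining parts, give the probe $K+1$ units, so that its final stock determines $S$.

(b) Just after the changed buyer, the excess is at most one in each direction. Apply (a).

(c) Cutting the listing's initial stock to $n$ changes no choice. Cutting it further to zero creates excess $n$ in one direction and zero in the other. Apply (a).

(d) Change one ranking at a time. If that buyer's choice changes, the probe gains a sale, and at most one additional ordinary unit stays in stock. By (a), this unit costs the probe at most one later sale. ∎

## Appendix II: Proof of Lemma 2

By Lemma 1(d), $S(\theta,x)$ is nondecreasing in $x$. The infimum in (2) can thus be taken over rationals, so $u_\beta$ is measurable.

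(a) Put $u=u_\beta+\beta+\delta$. By the definition of $\Delta$,

$$
BS\ge K\int u\,d\mu-(\beta+\delta)K-\Delta .
$$

It remains to show $W_i\ge\pi_i(u)$. The free policy gives $W_i\ge0$, so it suffices to consider pairs $(a,\theta)$ with $v_i(a,\theta)>u(\theta)$.

Choose a feasible price $p<v_i(a,\theta)-u_\beta(\theta)$ within $\delta$ of this bound, or arbitrarily close to it if $\delta=0$. Choose $x$ with $u_\beta(\theta)<x<v_i(a,\theta)-p$. By the Lipschitz property, every type strictly prefers the listing $(a,p)$ to the $(\theta,x)$-probe.

Start from the market with this probe. Delete seller $i$'s equilibrium listing, and replace the probe by $(a,p)$ with unlimited stock. By Lemma 1(c) and (d), the new listing sells at least $S(\theta,x)$ units. With its true capacity, it therefore sells out with probability at least $1-\beta$. This deviation is not profitable, so

$$
W_i\ge(1-\beta)\omega_ip-c_i(a)\ge\omega_i(p-\beta)-c_i(a).
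$$

The choice of $p$ gives $W_i\ge\omega_i(v_i(a,\theta)-u(\theta))-c_i(a)$, as required.

(b) Assume $R_C(y)>0$, and let $t$ be the first buyer counted. Then $U_t<y+\varepsilon$ throughout $C$, while the $(\theta,y+2\varepsilon)$-probe offers at least $y+\varepsilon$ throughout $C$. Every type in $C$ thus prefers the probe to leaving and to all listings in stock in the actual market at time $t$.

Let $S_1$ be the probe's sales before $t$. Consider the excess of the probe market's ordinary stock over the actual stock. A purchase from the probe increases it by at most one. Any other step does not increase it, by Lemma 1(a). So the listings that are actually sold out at time $t$ have at most $S_1$ units left in the probe market.

From time $t$ on, each buyer in $C$ takes one of those units or buys from the probe. Therefore $R_C(y)\le S_1+(S-S_1)=S$. ∎

## Appendix III: Proofs of Theorem 1 and Proposition 1

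We use the following inequality, which is [20, Theorem 6.7] applied to $-Z$. Let $Z$ be a function of independent variables. For each $j$, let $Z_j\ge Z$ be a function that does not depend on the $j$th variable. If $\sum_j(Z_j-Z)^2\le v$ almost surely, then

$$
\Pr(Z<\mathbb EZ-s)\le e^{-s^2/(2v)}\qquad(s>0). \tag{5}
$$

*Proof of Theorem 1.* Take $\beta=\kappa$, and write $L=\ln(e/\kappa)$ and $\sigma=3\sqrt{\kappa L}$.

The variable $Z=S(\theta,x)$ is a function of $K$ types and $N$ listings, all independent. For a buyer, let $Z_j$ be the supremum over her type. For a seller, let $Z_j$ be the value with his listing deleted. With $n_i$ denoting sales in the probe market, Lemma 1 gives

$$
\sum_j(Z_j-Z)^2\le K+\sum_in_i^2\le2\omega K .
$$

If $0\le x<u_\beta(\theta)$, then $\Pr(Z<\omega)>\kappa$. Hence (5) implies

$$
\mathbb ES(\theta,x)\le\omega+2\sqrt{\omega K\ln(1/\kappa)}\le\sigma K. \tag{6}
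$$

For $r\in(0,1]$, partition $\Theta$ into at most $\lceil2/r\rceil\le3/r$ cells of diameter at most $r/2$. Write $\bar u_C=\sup_Cu_\beta$. Lemma 2(b) and (6) give $\mathbb ER_C(y)\le\sigma K$ for $0<y<\bar u_C-r$, and $R_C(y)=0$ for $y\le0$. By monotone convergence, the bound also holds at $y=\bar u_C-r$.

Any buyer in $C$ with $u_\beta(\theta_t)-U_t(\theta_t)>r$ is counted by $R_C(\bar u_C-r)$. Summing over cells and integrating over $r$,

$$
\frac\Delta K\le\int_0^1\min\{1,3\sigma/r\}\,dr\le3\sigma\Big(1+\ln^+\frac1{3\sigma}\Big)\le9\sqrt\kappa\,L^{3/2}.
$$

Since $\beta\le\sqrt\kappa\,L^{3/2}$, Lemma 2(a) completes the proof. ∎

*Proof of Proposition 1.* Let $m=K/\omega$. Take $2m$ sellers with capacity $\omega$, quality one, $c_i=\omega/2$, and $A_i=\{0,1\}$. Let $\theta$ be uniform on $[1/8,1/4]$. The planner obtains $K/2$ by having $m$ sellers disclose.

The game is finite and symmetric, so it has a symmetric equilibrium [19]. In it, the number $X$ of disclosing sellers is $\mathrm{Bin}(2m,q)$ for some $q$. Realized welfare is at most

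$$
\min\{\omega X,K\}+\tfrac14(K-\omega X)^+-\tfrac12\omega X\le\tfrac12K-\tfrac14\omega|X-m|.
$$

It suffices to show $\mathbb E|X-m|\ge\sqrt m/5$. This follows from Jensen's inequality if $|\mathbb EX-m|\ge\sqrt m/2$.

Otherwise $q\in[1/4,3/4]$. Let $Y=X-X'$ for an independent copy $X'$, and let $w=\mathbb EY^2\ge3m/4$. Since $Y$ is a sum of independent symmetric variables in $\{-1,0,1\}$, we have $\mathbb EY^4\le w+3w^2\le13w^2/3$. By Hölder's inequality,

$$
2\,\mathbb E|X-m|\ge\mathbb E|Y|\ge\frac{w^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{\frac{9m}{52}}\ge\frac25\sqrt m .\qquad∎
$$

## Appendix IV: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\Psi(x)=\mathbb E(x-\theta)^+$ and $\Gamma(x)=K\Psi(x)+\sum_i\omega_i(I_i-x)^+$. The function $\Gamma$ is convex, with right derivative $KF(x)-\sum_i\omega_i\mathbf 1\{I_i>x\}$. So $\theta^*$ minimizes it. Define

$$
G=\sum_i\alpha_in_iQ_i-\sum_t\hat\alpha_t\theta_t-\sum_ic_i\alpha_i ,
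$$

and let $u$ be as in Definition 1.

In the open version, $SW=\mathbb EG$. Put $x=\inf_\theta(u(\theta)+\theta)$. Then $u(\theta)\ge(x-\theta)^+$, and the policies $0$ and $1$ give $\pi_i(u)\ge\omega_i(I_i-x)^+$. Thus $D(u)\ge\Gamma(x)$.

In the closed version, $SW\le K\mathbb E\theta+\mathbb EG$, because types are nonnegative. Put $p=\sup_\theta(\theta-u(\theta))^+$ and $x=p+\inf u$. Then $u(\theta)\ge\theta-p+(x-\theta)^+$. The policies $0$ and $1$ give $\pi_i(u)\ge\omega_i(p+(I_i-x)^+)$. Since $\sum_i\omega_i\ge K$, we obtain $D(u)\ge K\mathbb E\theta+\Gamma(x)$.

In both versions, (1) yields $\Gamma(\theta^*)-\mathbb EG\le\eta K$. Using $\sum_t\hat\alpha_t=\sum_i\alpha_in_i$, write

$$
G=\sum_i\alpha_in_i(I_i-\theta^*)+\sum_t\hat\alpha_t(\theta^*-\theta_t)-\sum_ic_i\alpha_i(1-n_i/\omega_i).
$$

For $s\in[0,1]$ and real $y$, we have $y^+-sy=|y|\,|s-\mathbf 1\{y>0\}|$. Applied to each term, this identifies $\Gamma(\theta^*)-\mathbb EG$ with the left side of (4). ∎

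*Proof of Corollary 1.* Separate the buyers within distance $r$ of $\theta^*$ from the rest. By (4),

$$
\frac1K\,\mathbb E\sum_t\big|\hat\alpha_t-\mathbf 1\{\theta_t<\theta^*\}\big|\le2\bar fr+\frac\eta r .
$$

Minimizing over $r$ gives the bound. Raising $\omega_i$ weakly raises $I_i$ and the sum in (3), so it weakly raises $\theta^*$. ∎

## Appendix V: Proof of Lemma 3

*Step 1: Repeated averaging.* Let $h_0$ be a probability density with respect to $\mu$. For $k\ge1$, obtain $h_k$ from $h_{k-1}$ by replacing it, on a set $G_k$ of positive measure, with its mean $\bar h_k$ on that set. Let $q_k=\int(h_k-h_{k-1})^+d\mu$. We claim that for any finite sequence of steps and any $\lambda>0$,

$$
\sum_{k:\,\bar h_k\ge\lambda}q_k\,\mu(G_k)\le\frac2\lambda. \tag{7}
$$

For $s\ge0$, define

$$
\Lambda_k(s)=\sup\Big\{\int\phi h_k\,d\mu:\ 0\le\phi\le1,\ \int\phi\,d\mu\le s\Big\}.
$$

This function is concave, with values in $[0,1]$. Averaging is self-adjoint and preserves the constraints on $\phi$, so $\Lambda_k\le\Lambda_{k-1}$.

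Suppose $\bar h_k\ge\lambda$. Let $s_0=\mu\{h_k>\bar h_k\}$ and $J=[s_0,s_0+\mu(G_k)]$. Markov's inequality gives $J\subseteq[0,1/\lambda]$. On $J$, the function $\Lambda_k$ is affine:

$$
\Lambda_k(s)=\int(h_k-\bar h_k)^+d\mu+\bar h_ks .
$$

Test $\Lambda_{k-1}$ with the indicator of $\{h_{k-1}>\bar h_k\}$, whose measure lies in $J$. At that point, $\Lambda_{k-1}$ exceeds $\Lambda_k$ by at least $\int_{G_k}(h_{k-1}-\bar h_k)^+d\mu=q_k$.

Thus $\Lambda_{k-1}-\Lambda_k$ is nonnegative and concave on $J$, with maximum at least $q_k$. Its integral over $J$ is at least $q_k\mu(G_k)/2$. Telescoping the integrals over $[0,1/\lambda]$ proves (7).

The quantity $(h_k-\lambda)^+$ can increase only in steps with $\bar h_k\ge\lambda$. Hence (7) and the Cauchy–Schwarz inequality give

$$
\int\big(\max_kh_k-\lambda\big)^+d\mu\le1+\sum_{k:\,\bar h_k\ge\lambda}q_k\le1+\Big(\frac2\lambda\sum_{k\ge1}\frac{q_k}{\mu(G_k)}\Big)^{1/2}. \tag{8}
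$$

*Step 2: One missing unit.* Fix the listings, a starting period, and a stock vector in which listing $j$ is available. Compare this *full* market with the *short* market that has one unit less of $j$. Let $R$ and $R'$ be their vectors of counts $(R_C(y))_C$ over the remaining buyers. Let $\mathcal E$ be the event that $j$ sells out in the full market. We show that

$$
\big\|\mathbb E[R'-R]\big\|_2\le5m^{1/3}\Pr(\mathcal E). \tag{9}
$$

Outside $\mathcal E$ all choices agree, so assume $\Pr(\mathcal E)>0$. On $\mathcal E$, let $t_0$ be the period in which $j$ sells out in the full market. Let $t_1<t_2<\cdots$ be the later periods in which any listing sells out there.

At $t_0$, the buyer in the short market takes her favorite option from what then remains in the full market. Call her type the *carrier* $\xi$. From then on, the short market lacks exactly one unit of the carrier's favorite listing in the full market. If the carrier's favorite option is to leave, the stocks agree.

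To verify this by induction, note that choices differ only when a buyer takes the last unit of the carrier's favorite listing in the full market. In the short market she takes her next choice, and her type becomes the carrier. Call this a *handover*. In all other periods, the choices agree and the carrier's favorite is unchanged.

Let $\mathcal Z$ be the sequence of choices in the full market. Let $G(t)$ be the set of types that would make the recorded choice in period $t$, given the stock at that time. Specifying $\mathcal Z$ amounts to the product event $\{\theta_t\in G(t)\text{ for all }t\}$. Given $\mathcal Z$, the types are therefore independent, with laws $\mu(\cdot\mid G(t))$.

Put $G_k=G(t_k)$. For $k\ge1$, a handover occurs at $t_k$ exactly when $\xi\in G_k$, and the new carrier is then a fresh draw from $\mu(\cdot\mid G_k)$. So the conditional densities $h_k$ of the carrier after $t_k$ follow the process of Step 1, starting from $h_0=\mathbf 1_{G_0}/\mu(G_0)$.

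No buyer is better off in the short market. A buyer is counted in $R'$ but not in $R$ exactly when her type becomes the carrier at some $t_k$, $k\ge0$, and lies in

$$
T_k=\{\theta:\ U_{t_k+1}(\theta)<y\le U_{t_k}(\theta)\}\subseteq G_k .
$$

Here $U$ refers to the full market, with $U_{K+1}$ defined by the final stock. The sets $T_k$ are disjoint and determined by $\mathcal Z$. On $\mathcal E$ we thus have

$$
0\le\mathbb E[R'_C-R_C\mid\mathcal Z]=\sum_k\int_{C\cap T_k}h_k\,d\mu\le\int_C\max_kh_k\,d\mu. \tag{10}
$$

Next, $q_k\le\int_{G_k}h_{k-1}\,d\mu$, which is the probability of a handover at $t_k$ given $\mathcal Z$. It follows that

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k\ge1}\frac{q_k}{\mu(G_k)}\Big]\le\sum_t\mathbb E\,\frac{\mathbf 1\{\text{handover at }t\}}{\mu(G(t))}\le K\Pr(\mathcal E). \tag{11}
$$

For the last inequality, condition on the types before $t$. A handover requires that $j$ has already sold out and that $\theta_t$ belongs to the set of types sharing the carrier's favorite. In that case $G(t)$ is this very set. The conditional expectation of the summand is therefore at most the indicator that $j$ sold out before $t$.

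Let $H=\mathbb E[\max_kh_k\mid\mathcal E]$ and $X_C=\int_CH\,d\mu$. By (8), (11), and Jensen's inequality,

$$
\int(H-\lambda)^+d\mu\le1+\sqrt{2K/\lambda}.
$$

For $r>0$, take $\lambda=Kr/m$. Since $\lambda\mu(C)\le r$,

$$
\sum_C(X_C-r)^+\le1+\sqrt{2m/r}.
$$

The choice $r=m^{1/3}$ shows that every $X_C\le4m^{1/3}$. Hence

$$
\sum_CX_C^2=2\int_0^{4m^{1/3}}\sum_C(X_C-r)^+\,dr\le8m^{1/3}+8\sqrt2\,m^{2/3}\le25m^{2/3}.
$$

Together with (10), this proves (9).

*Step 3: Variance.* First condition on the listings. Let $z_t$ be the stock before buyer $t$, and let $g_t(z)$ be the expected count vector from period $t$ on, starting from stock $z$. Let $Y_t$ be buyer $t$'s own contribution to $R$, plus $g_{t+1}(z_{t+1})-g_{t+1}(z_t)$.

The $t$th increment of the Doob martingale of $R$ is $Y_t$ minus its conditional mean. By (9), $\|Y_t\|_2\le1+5m^{1/3}$. The conditional variances therefore sum to at most $36m^{2/3}K$.

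Now let $g=\mathbb E[R\mid\text{listings}]$, and let $g^{-i}$ be the same vector with seller $i$ deleted. Remove his units one at a time. With initial stock $k\le\omega_i$, he sells out exactly when $n_i\ge k$ in the original market. So (9) gives

$$
\|g-g^{-i}\|_2\le5m^{1/3}\,\mathbb E[n_i\mid\text{listings}].
$$

The Efron–Stein inequality [20, Theorem 3.1] states that a function $Z$ of independent variables has $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$, for any square-integrable $Z_i$ not depending on the $i$th variable. We apply it to each coordinate of $g$. Since $n_i\le\omega$ and $\sum_in_i\le K$, we get $\sum_C\operatorname{Var}g_C\le25m^{2/3}\omega K$.

The law of total variance adds the two bounds and proves the lemma. ∎

## Appendix VI: Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Write $M=M(\varepsilon)$, $m=K/M$, and $\beta=(\omega^3/m)^{1/9}$. Every equilibrium is 1-competitive, with $u\equiv1$. We may therefore assume $\beta<1$, which implies $m>1$.

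Partition $\Theta$ into $M$ sets of diameter at most $\varepsilon$. Give each buyer an independent uniform label that does not affect her preferences. Using the labels, refine the partition into at most $2M$ cells of probability at most $1/M$. For a cell $C$, let $\bar u_C$ be the supremum of $u_\beta$ over the original set from which it was cut.

If $0<y<\bar u_C-2\varepsilon$, then (2) and Lemma 2(b) give $\Pr(R_C(y)<\omega)>\beta$. By Chebyshev's inequality,

$$
\mathbb ER_C(y)\le\omega+\sqrt{\operatorname{Var}R_C(y)/\beta}.
$$

Lemma 3 and the Cauchy–Schwarz inequality now yield

$$
\Delta\le2\varepsilon K+\int_0^1\sum_{C:\,y<\bar u_C-2\varepsilon}\mathbb ER_C(y)\,dy\le K\Big(2\varepsilon+\frac{2\omega}m+\sqrt{\frac{128\,\omega\,m^{-1/3}}\beta}\Big).
$$

We have $\omega m^{-1/3}=\beta^3$ and $\omega/m\le\beta$, so $\Delta\le(2\varepsilon+14\beta)K$. Lemma 2(a) gives the stated bound. For the limit, let $K\to\infty$ and then $\varepsilon\to0$. ∎

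*Proof of Proposition 2.* Take $\ell$ sellers, each with capacity $\omega$ and a single free policy. For each seller there is a high type that values him at $1$ and a low type that values him at $1/4$. Each of these types has probability $\kappa/4$, and one further type has the remaining probability. All other values are $-1$, and distinct types are at distance two.

The sellers do not interact. Let $X$ and $Y$ count one seller's high and low buyers. A price $p>1/4$ earns $p\,\mathbb E\min\{\omega,X\}$. Any other price earns at most

$$
\tfrac14\,\mathbb E\min\{\omega,X+Y\}\le\tfrac12\,\mathbb E\min\{\omega,X\}.
$$

His unique optimal price is therefore one.

The planner can make the same trades and also serve all his low buyers whenever $X+Y\le\omega$. By Markov's inequality, the gain per seller is

$$
\frac14\cdot\frac\omega4\cdot\Pr\big(\mathrm{Bin}(K-1,\kappa/2)\le\omega-1\big)\ge\frac\omega{32}.\qquad∎
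$$

## Appendix VII: Proofs of Theorem 4 and Proposition 3

*Proof of Theorem 4.* Let $\mathcal B$ be the closed convex set of $\Theta$-valued functions in $L^2[0,1]$. For $b\in\mathcal B$, define

$$
u_b(\theta)=\int_0^1(b(s)-\theta)^+ds,\qquad r_i(a,b)=\Big(aQ_i-\int_0^ab(s)\,ds\Big)^+ .
$$

Both are convex and 1-Lipschitz in $b$, and

$$
a(Q_i-\theta)\le u_b(\theta)+r_i(a,b). \tag{12}
$$

For a disclosure profile $\alpha$, put

$$
J_\alpha(b)=K\int u_b\,d\mu+\sum_i\omega_ir_i(\alpha_i,b).
$$

The first term equals $K\int_0^1\Psi(b(s))\,ds$, with $\Psi$ as in Appendix IV. Since $\Psi'=F$ and the density is at least $f$, the function $J_\alpha$ is $Kf$-strongly convex on $\mathcal B$. It has a unique minimizer $b_\alpha$, which is continuous in $\alpha$ and satisfies

$$
J_\alpha(b)\ge J_\alpha(b_\alpha)+\tfrac12Kf\|b-b_\alpha\|^2. \tag{13}
$$

*Step 1: Payoffs in each pricing subgame.* Fix any profile $\alpha$. Its continuation is an equilibrium of the game in which seller $i$ has the single free policy $\alpha_i$. Let $u$ be the function supplied by Theorem 1 for that game, and set

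$$
\varphi(s)=\min\Big\{s\theta_+,\ \inf_\theta\big(s\theta+u(\theta)\big)\Big\}.
$$

This is an infimum of affine functions with slopes in $\Theta$, and $\varphi(0)=0$. Hence $\varphi(s)=\int_0^sb$ for some nonincreasing $b\in\mathcal B$. It follows that

$$
u(\theta)\ge\max_{s\in[0,1]}(\varphi(s)-s\theta)=u_b(\theta).
$$

Because $Q_i\le\theta_+$, we also have $r_i(\alpha_i,b)=\sup_\theta(\alpha_i(Q_i-\theta)-u(\theta))^+$.

Write $BS(\alpha)$ and $\mathrm{Rev}_i(\alpha)$ for buyer surplus and revenues in the continuation. Theorem 1 and then (12) give

$$
J_\alpha(b)\le BS(\alpha)+\sum_i\mathrm{Rev}_i(\alpha)+\eta_1K\le J_\alpha(b_\alpha)+\eta_1K .
$$

By (13), $\|b-b_\alpha\|\le\tau:=\sqrt{2\eta_1/f}$. Therefore

$$
\mathrm{Rev}_i(\alpha)\ge\omega_i\big(r_i(\alpha_i,b_\alpha)-\tau\big),\qquad BS(\alpha)\ge K\Big(\int u_{b_\alpha}d\mu-\tau-\eta_1\Big). \tag{14}
$$

*Step 2: One seller has little influence.* Let $\alpha$ and $\alpha'$ differ only for seller $i$. Then $J_\alpha-J_{\alpha'}$ is $2\omega_i$-Lipschitz. Adding the two instances of (13) gives

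$$
\|b_\alpha-b_{\alpha'}\|\le\frac{2\omega_i}{Kf}. \tag{15}
$$

Now draw $\alpha$ from the equilibrium strategies, and let $\bar b=\mathbb Eb_\alpha\in\mathcal B$. The resampling form of the Efron–Stein inequality [20, Theorem 3.1] bounds a variance by half the sum of the expected squared changes from resampling each input. Applying it in an orthonormal basis gives

$$
\mathbb E\|b_\alpha-\bar b\|^2\le\frac12\sum_i\frac{4\omega_i^2}{K^2f^2}\le\frac{2\nu\kappa}{f^2}. \tag{16}
$$

*Step 3: Disclosure.* Put $\zeta=\tau+(2\kappa+\sqrt{2\nu\kappa})/f$. By (14)–(16), seller $i$ earns at least $\omega_i(r_i(a,\bar b)-\zeta)-c_ia$ by deviating to level $a$. Also $W_i\ge0$. With (12), this shows $W_i\ge\pi_i(u_{\bar b}+\zeta)$.

Finally, (14) and Jensen's inequality give

$$
BS\ge K\int(u_{\bar b}+\zeta)\,d\mu-(\zeta+\tau+\eta_1)K,
$$

and $\zeta+\tau+\eta_1=\eta_3$. ∎

*Proof of Proposition 3.* Take $2K$ sellers with unit capacity, quality one, and $A_i=\{0,1\}$. Half have cost $1/2$ and half have cost $1/4$. Let $\theta$ be uniform on $[1/8,1/4]$. A seller who does not disclose has net value zero and earns nothing.

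In a subgame with more than $K$ disclosing sellers, let everyone charge zero. This is an equilibrium, because a seller who raises his price faces at least $K$ free disclosed units. In every other subgame, select any equilibrium of the finite pricing game.

Let exactly the $K$ sellers with cost $1/2$ disclose. Any one of them can charge the largest feasible price below $3/4$, which is at least $1/2$. Every buyer then prefers him to leaving and to all undisclosed listings. Only $K-1$ other disclosed units exist, so he sells for certain. His equilibrium profit is thus nonnegative, and he gains nothing by withholding.

A seller with cost $1/4$ who discloses earns $-1/4$. The profile is therefore subgame perfect. The planner can make the same trades through the cheaper sellers and save $K/4$. ∎

## References

[1] N. Ding, Z. Fang, and J. Huang, "Information disclosure under competition in sharing systems," arXiv:2308.16320, 2023.

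[2] O. Board, "Competition and disclosure," *Journal of Industrial Economics*, vol. 57, 2009.

[3] I. Cheong and J.-Y. Kim, "Costly information disclosure in oligopoly," *Journal of Industrial Economics*, vol. 52, 2004.

[4] D. Levin, J. Peck, and L. Ye, "Quality disclosure and competition," *Journal of Industrial Economics*, vol. 57, 2009.

[5] B. Allen and M. Hellwig, "Bertrand–Edgeworth oligopoly in large markets," *Review of Economic Studies*, vol. 53, 1986.

[6] X. Vives, "Rationing rules and Bertrand–Edgeworth equilibria in large markets," *Economics Letters*, vol. 21, 1986.

[7] J.-P. Benassy, "Market size and substitutability in imperfect competition: A Bertrand–Edgeworth–Chamberlin model," *Review of Economic Studies*, vol. 56, 1989.

[8] O. Hart, "Monopolistic competition in a large economy with differentiated commodities," *Review of Economic Studies*, vol. 46, 1979.

[9] D. de Meza and F. Reito, "Too much waste, not enough rationing: The failure of stochastic, competitive markets," *Journal of Economic Theory*, vol. 188, 2020.

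[10] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis, "The price of anarchy in large games," in *STOC*, 2016.

[11] O. Besbes, Y. Kanoria, and A. Kumar, "Impact of rankings and personalized recommendations in marketplaces," arXiv:2506.03369, 2025.

[12] L. Shapley and M. Shubik, "The assignment game I: The core," *International Journal of Game Theory*, vol. 1, 1971.

[13] M. Feldman, N. Gravin, and B. Lucier, "Combinatorial auctions via posted prices," in *SODA*, 2015.

[14] S. Mahajan and G. van Ryzin, "Stocking retail assortments under dynamic consumer substitution," *Operations Research*, vol. 49, 2001.

[15] Y.-K. Che and F. Kojima, "Asymptotic equivalence of probabilistic serial and random priority mechanisms," *Econometrica*, vol. 78, 2010.

[16] S. Vijaykumar, "Stability and efficiency of random serial dictatorship," arXiv:2110.07024, 2021.

[17] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures & Algorithms*, vol. 4, 1993.

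[18] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM Journal on Control and Optimization*, vol. 49, 2011.

[19] J. Nash, "Non-cooperative games," *Annals of Mathematics*, vol. 54, 1951.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
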